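# Sharp Convergence Rate and Finite Length of the Proximal Gradient Algorithm with Adjoint Mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—The proximal gradient algorithm is often run with an approximation of the adjoint of the observation matrix. Savanier et al. showed that it still converges when the resulting linear operator is cocoercive, the step size and relaxations are suitably bounded, and a fixed point exists. For constant relaxation, their fixed point argument gives a residual o(1/√n). In the same finite-dimensional setting, we prove that the residual is o(1/n) and that the trajectory has finite length, for every convex penalty. We also bound the residual at each iteration through an explicit measure of the asymmetry of the operator. If the relaxations stay away from their upper limit, the constant in this bound depends only on that margin. For each operator whose nullspace has dimension at least two, the bound has the exact worst-case order at every iteration. For other ill-conditioned operators, it has the exact order up to a horizon set by the second smallest eigenvalue of the symmetric part.**

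***Index Terms*—Proximal gradient algorithm, adjoint mismatch, convergence rate, lower bounds, finite length, self-contracted sequences.**

## I. Introduction

Many imaging problems consist in estimating $\overline x\in\mathbb R^N$ from data
$$y=H\overline x+b,$$
where $H\in\mathbb R^{M\times N}$ models the acquisition and $b$ is noise. A standard estimate minimizes a penalized least-squares cost, and can be computed by the proximal gradient algorithm (PGA). In tomography, the adjoint $H^\top$ required by PGA is commonly replaced by a cheaper matrix $K\in\mathbb R^{N\times M}$.

This mismatch was first studied for linear iterations [1]–[3]. Savanier et al. [4] treated arbitrary convex penalties and proved convergence under a cocoercivity condition. Their analysis was extended to Hilbert spaces [5], to primal-dual methods [6], [7], and to other splittings under weaker monotonicity assumptions [8], [9].

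The speed of mismatched PGA is less well understood. Without strong monotonicity or an error bound, the best available estimates are, to our knowledge, those for averaged operators: the steps are square summable and the residual is $o(1/\sqrt n)$ [10], [11]. The exponent $1/2$ cannot be improved uniformly over monotone inclusions [12], unless the algorithm is modified [13]. Under strong monotonicity the convergence is linear, but the rate degenerates with the modulus.

More is known in two special cases. When $K=H^\top$, unrelaxed PGA has residual $o(1/n)$ [11], and it has finite length for step sizes below the inverse Lipschitz constant [14]. Both proofs use the decrease of the cost function, which a mismatch destroys. When the iteration is linear, the decay of the residual is governed by resolvent estimates [15], which do not apply to a nonlinear proximity operator.

In this paper, we strengthen the convergence theorem of [4] without adding any assumption. We obtain the rate $o(1/n)$, finite length, and a nonasymptotic residual bound. We complement these with lower bounds for each given operator whose symmetric part has two small eigenvalues.

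Our proofs borrow three ideas: Brézis's time-weighted energy estimates for parabolic variational inequalities [16], the forward-backward envelope [17], and the rectifiability of self-contracted curves [18], which was applied to matched PGA in [14]. Mismatched iterates can spiral and need not be self-contracted. We show that their length is nevertheless controlled by two self-contracted subsequences.

Section II gives the background. The results are stated in Section III and proved in Section IV. Section V discusses unmatched projector/backprojector pairs, and Section VI concludes.

## II. Optimization background

### A. Notation and definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and $|||\cdot|||$ for the spectral norm. For a symmetric positive semidefinite matrix $Q$, we set $\|x\|_Q=\langle x,Qx\rangle^{1/2}$. The set of proper lower-semicontinuous convex functions on $\mathbb R^N$ is $\Gamma_0(\mathbb R^N)$. For such a function $g$, $\partial g$ is the subdifferential and $\operatorname{prox}_g(x)$ is the minimizer of $g+\frac12\|\cdot-x\|^2$. A matrix $L$ is $\eta$-cocoercive, with $\eta>0$, if $\eta\|Lx\|^2\le\langle x,Lx\rangle$ for every $x$.

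A finite or infinite sequence $(w_j)$ in $\mathbb R^N$ is *self-contracted* if $\|w_j-w_k\|\le\|w_i-w_k\|$ whenever $i\le j\le k$. By [18, Theorem 3.3] (see also [14, Section 2]), there is a constant $C_N\ge1$, depending only on $N$, such that every bounded self-contracted sequence satisfies
$$\sum_j\|w_{j+1}-w_j\|\le C_N\operatorname{diam}\{w_j\}_j.\tag{1}$$
By a linear change of variables, the same holds for $\|\cdot\|_Q$ when $Q$ is positive definite.

### B. Penalized least squares

Given $g\in\Gamma_0(\mathbb R^N)$ and $\kappa\ge0$, the cost under consideration is
$$x\mapsto\tfrac12\|y-Hx\|^2+g(x)+\tfrac\kappa2\|x\|^2 .$$
PGA applies a gradient step of size $\gamma>0$ to the quadratic terms, then $\operatorname{prox}_{\gamma g}$, then a relaxation with parameter $\theta_n$.

## III. Adjoint mismatch

### A. Mismatched algorithm

Set $L=KH+\kappa\,\mathrm{Id}$. With $K$ in place of $H^\top$, PGA becomes
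$$x_{n+1}=x_n+\theta_n(T_\gamma x_n-x_n),\qquad T_\gamma x=\operatorname{prox}_{\gamma g}(x-\gamma Lx+\gamma Ky).\tag{2}$$
The fixed points of $T_\gamma$ form the closed set
$$\mathcal F=\{x\in\mathbb R^N\mid 0\in Lx-Ky+\partial g(x)\}.$$
The following assumption is in force throughout.

**Assumption III.1** *$L$ is $\eta$-cocoercive, $\gamma\in\,]0,2\eta[$, and $\mathcal F\ne\varnothing$. For every $n\in\mathbb N$, $\theta_n\in[0,\overline\theta]$, where $1\le\overline\theta\le\delta=2-\gamma/(2\eta)$.*

Since $\delta>1$, one can always take $\overline\theta=\delta$. The main result of [4, Proposition III.5] is that $(x_n)$ converges to a point of $\mathcal F$ if, in addition, $\sum_n\theta_n(\delta-\theta_n)=+\infty$.

### B. Asymmetry of the modified gradient operator

Let $S=(L+L^\top)/2$ and $B=(L-L^\top)/2$. Let $0\le\lambda_{\min}\le\lambda_2\le\cdots$ be the eigenvalues of $S$, counted with multiplicity. For $\varepsilon\ge0$, define $\tau(\varepsilon)$ as the smallest nonnegative constant such that
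$$(\forall u,v\in\mathbb R^N)\qquad\langle Bu,v\rangle\le\tau(\varepsilon)\,\|u\|_{S+\varepsilon\mathrm{Id}}\,\|v\|_{S+\varepsilon\mathrm{Id}}.\tag{3}$$
For $\varepsilon>0$, this means
$$\tau(\varepsilon)=|||(S+\varepsilon\mathrm{Id})^{-1/2}B(S+\varepsilon\mathrm{Id})^{-1/2}|||.$$
The value $\tau(0)$ is the classical constant of angle-boundedness (see [19]). The function $\tau$ vanishes when $K=H^\top$.

**Proposition III.2**

(i) *$\tau$ is finite, continuous and nonincreasing on $[0,+\infty[$.*

(ii) *For every $\varepsilon>0$, $\tau(\varepsilon)\le1/(2\sqrt{\eta\varepsilon})$.*

(iii) *Let $\Delta=|||K-H^\top|||$. If $2\sqrt{\kappa+\varepsilon}>\Delta$, then $\tau(\varepsilon)\le\Delta/(2\sqrt{\kappa+\varepsilon}-\Delta)$.*

### C. Convergence result

Set
$$d_0=\operatorname{dist}(x_0,\mathcal F),\qquad t_n=2+\sum_{k<n}\theta_k,\qquad\tau_n=\tau\Big(\frac1{\gamma t_n}\Big),\qquad\sigma=1+\tau(0).$$
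If $\overline\theta<\delta$, set $c=(\delta-\overline\theta)/2$. If $\overline\theta=\delta$, let $c$ be the constant of Lemma IV.1, which depends only on $(L,\gamma,\eta)$. In both cases $c\in\,]0,1/2]$.

**Theorem III.3** *Under Assumption III.1, the following hold.*

(i) *For every $n\in\mathbb N$,*
$$\|x_n-T_\gamma x_n\|\le\frac{41}{c^2}\,\frac{1+\tau_n}{t_n}\,e^{-c\gamma\lambda_{\min}t_n/4}\,d_0 .\tag{4}$$

(ii) *There is a constant $C'_N$, depending only on $N$, such that*
$$\sum_{n\in\mathbb N}\|x_{n+1}-x_n\|\le C'_N\,\frac{\sigma}{c^2}\sqrt{\log\frac\sigma c}\;d_0 .\tag{5}$$

(iii) *If $\sum_n\theta_n=+\infty$, then $(x_n)$ converges to a point of $\mathcal F$ and $\|x_n-T_\gamma x_n\|=o(1/t_n)$.*

No constant depends on $g$ or $y$, and no Kurdyka–Łojasiewicz or error bound property is required. Item (iii) contains the theorem of [4], and it also covers $\theta_n\equiv\delta$. By Proposition III.2,
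$$\tau_n\le\min\big\{\tau(0),\sqrt{t_n/2}\big\}.$$
Thus (4) includes both the classical order $t_n^{-1/2}$ and the new order $t_n^{-1}$.

**Remark III.4** When $\overline\theta<\delta$, the proof of (4) does not use finite dimensionality. It applies to any bounded cocoercive linear operator on a real Hilbert space, the setting of [5], with $\lambda_{\min}$ the bottom of the spectrum of $S$.

**Remark III.5** Bounds (4) and (5) fail if $\partial g$ is replaced by a general maximally monotone operator, so they do not follow from averagedness. As in [12], take $N=2$, $L=0$, $y=0$ and $\theta_n\equiv1$, and replace $\gamma\partial g$ by $\omega J$, where $J$ is a rotation by $\pi/2$. The residual is $\omega(1+\omega^2)^{-(n+1)/2}d_0$, which is at least $d_0/\sqrt{e(n+1)}$ for $\omega=(n+1)^{-1/2}$. The length is at least $2d_0/\omega$.

### D. Sharpness

Fix $H$, $K$, $\kappa$, $y$, $\gamma$ and $(\theta_n)$. Define the worst-case quantities
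$$\mathcal R_n=\sup\frac{\|x_n-T_\gamma x_n\|}{d_0},\qquad\mathcal L=\sup\frac{\sum_k\|x_{k+1}-x_k\|}{d_0},$$
where the suprema are over all $g\in\Gamma_0(\mathbb R^N)$ with $\mathcal F\ne\varnothing$ and all $x_0\notin\mathcal F$.

**Theorem III.6** *Suppose that $N\ge2$ and $\gamma\lambda_2\le1/40$. Then, for every $n\in\mathbb N$,*
$$\mathcal R_n\ge\frac1{700}\,\frac{1+\tau_n}{t_n}\,e^{-15\gamma\lambda_2t_n}.$$
*If $\sum_n\theta_n=+\infty$, then also $\mathcal L\ge(1+\tau(\lambda_2))/600$.*

For each such operator, the two theorems give
$$\mathcal R_n\asymp\frac{1+\tau_n}{t_n}\qquad\text{whenever }\gamma\lambda_2t_n\le1,\tag{6}$$
with constants depending only on $c$. If $\dim\operatorname{Ker}L\ge2$, then $\lambda_2=0$ and (6) holds for every $n$. If moreover $\sum_n\theta_n=+\infty$, the dependence of (5) on $\sigma$ is optimal up to the logarithmic factor.

All exponents between $1/2$ and $1$ occur in (6) over long horizons. Let $\alpha\in[1/2,1]$, and let $L$ be block diagonal, with one $2\times2$ zero block and the blocks $2^{-j}\mathrm{Id}+2^{-j\alpha}J$ for $0\le j\le p$. Then $L$ is $\frac12$-cocoercive, and $\tau(\varepsilon)=\max_j2^{-j\alpha}/(2^{-j}+\varepsilon)\asymp\varepsilon^{\alpha-1}$ on $[2^{-p},1]$. For $\gamma=1/2$ and $\theta_n\equiv1$, we get $\mathcal R_n\asymp n^{-\alpha}$ for $1\le n\le2^p$.

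For the unrelaxed algorithm, two exact statements are available. The first describes all possible sequences of step lengths.

**Proposition III.7** *Suppose that $\theta_n\equiv1$ and that $L$ is singular. A nonnegative sequence equals $(\|x_{n+1}-x_n\|)_{n\in\mathbb N}$, for some $x_0$ and some $g$ with $\mathcal F\ne\varnothing$, if and only if it is nonincreasing and summable.*

The second shows that a moderate asymmetry leaves the optimal constant unchanged. See [20] for tight bounds of this type without mismatch.

**Proposition III.8** *Suppose that $\theta_n\equiv1$ and that $\tau(0)^2\le\chi(1-\gamma/\eta)$ for some $\chi\ge1$. Then, for every $n\ge1$,*
$$\|x_{n+1}-x_n\|\le\gamma\operatorname{dist}\big(0,Lx_n-Ky+\partial g(x_n)\big)\le\frac{\sqrt\chi\,d_0}{n}.$$
*If $\chi=1$ and $L$ is singular, the constant in the last inequality is optimal for every $n$.*

## IV. Proofs

### A. Proof of Proposition III.2

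(i) If $Su=0$, cocoercivity gives $Lu=0$, hence $Bu=0$. Let $P$ be the orthogonal projector onto $\operatorname{ran}S$. Since $B$ is skew-symmetric, we get $B=PBP$ and $L=PLP$. The matrix formula for $\tau(\varepsilon)$ can therefore be evaluated on $\operatorname{ran}S$, where it remains valid and continuous at $\varepsilon=0$. Monotonicity follows from (3).

(ii) We have
$$2\langle Bu,v\rangle=\langle Lu,v\rangle-\langle u,Lv\rangle\le\eta^{-1/2}(\|u\|_S\|v\|+\|u\|\|v\|_S).$$
By Cauchy–Schwarz, this is at most $(\eta\varepsilon)^{-1/2}\|u\|_{S+\varepsilon\mathrm{Id}}\|v\|_{S+\varepsilon\mathrm{Id}}$.

(iii) Let $Z=H^\top H+(\kappa+\varepsilon)\mathrm{Id}$ and $\alpha=\Delta/(2\sqrt{\kappa+\varepsilon})$. Then
$$\langle Bu,v\rangle\le\tfrac\Delta2(\|Hu\|\|v\|+\|u\|\|Hv\|)\le\alpha\|u\|_Z\|v\|_Z .$$
Also, $\|u\|^2_{S+\varepsilon\mathrm{Id}}\ge\|u\|_Z^2-\Delta\|Hu\|\|u\|\ge(1-\alpha)\|u\|_Z^2$. Hence $\tau(\varepsilon)\le\alpha/(1-\alpha)$. ∎

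### B. One-step inequalities

Choose $\widetilde x\in\mathcal F$ with $\|x_0-\widetilde x\|=d_0$, and set
$$A=\gamma L,\qquad a=\gamma/\eta\in\,]0,2[,\qquad|z|=\langle z,Az\rangle^{1/2},$$
$$G(z)=\gamma\big(g(\widetilde x+z)-g(\widetilde x)+\langle L\widetilde x-Ky,z\rangle\big).$$
Then $G\ge G(0)=0$ and $T_\gamma(\widetilde x+z)=\widetilde x+\operatorname{prox}_G(z-Az)$. Cocoercivity and (3) give
$$\|Az\|\le\sqrt a\,|z|,\qquad|z|\le\sqrt a\,\|z\|,\qquad\langle Az,z'\rangle\le\sigma|z||z'|.\tag{7}$$
Define
$$z_n=x_n-\widetilde x,\qquad r_n=x_n-T_\gamma x_n,\qquad p_n=z_n-r_n,\qquad u_n=r_n-Az_n .$$
Thus $z_{n+1}=z_n-\theta_nr_n$ and $u_n\in\partial G(p_n)$. Finally, set
$$\psi_n=|z_n|^2+\|r_n\|^2,\qquad\phi_n=G(p_n)+\psi_n .$$

The first lemma provides a metric in which the iteration is strictly dissipative, even when $\theta_n=\delta$.

**Lemma IV.1** *There exist $c\in\,]0,1-\overline\theta/2]$ and a symmetric matrix $Q$, with $\frac12\mathrm{Id}\preceq Q\preceq\mathrm{Id}$ and $\|z-Qz\|\le|z|$ for all $z$, such that for all $z,r\in\mathbb R^N$ and $\theta\in[0,\overline\theta]$,*
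$$2\langle z,Qr\rangle-\theta\|r\|_Q^2\ge2\langle z-r,r-Az\rangle+c(|z|^2+\|r\|^2).\tag{8}$$
*If $\overline\theta<\delta$, one can take $Q=\mathrm{Id}$ and $c=(\delta-\overline\theta)/2$.*

*Proof.* It suffices to treat $\theta=\overline\theta$. For $Q=\mathrm{Id}-\nu P$, the left side of (8) minus $2\langle z-r,r-Az\rangle$ equals $q+\nu h$, where
$$q=(2-\overline\theta)\|r\|^2-2\langle Az,r\rangle+2|z|^2,\qquad h=\overline\theta\|Pr\|^2-2\langle Pz,r\rangle .$$

Suppose that $\overline\theta<\delta$, and take $\nu=0$. By (7), $q$ is bounded below by a quadratic form in $(\|r\|,|z|)$ whose matrix has determinant $2(2-\overline\theta)-a=2(\delta-\overline\theta)$ and trace in $]0,4]$. Its smallest eigenvalue is thus at least $(\delta-\overline\theta)/2$.

Suppose now that $\overline\theta=\delta$. We use the compactness argument behind Finsler's lemma. Since $q$, $h$ and $|z|$ depend on $z$ only through $Pz$, we work on $\operatorname{ran}S\times\mathbb R^N$. There,
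$$q=\frac a2\Big\|r-\frac2aAz\Big\|^2+2\Big(|z|^2-\frac{\|Az\|^2}a\Big)\ge0 .$$
At a nonzero point where $q=0$, we have $r=2Az/a=Pr$, $z\ne0$ and $\|Az\|^2=a|z|^2$. Hence $h=4(\delta-1)|z|^2/a>0$ at that point.

It follows that $q$ is bounded away from zero on the compact part of the unit sphere where $h\le0$. So $q+\nu h$ is positive definite for all small $\nu>0$. Taking first $\nu$ and then $c$ small enough gives all the claims. ∎

Write $\rho_n=\|r_n\|_Q^2$.

**Lemma IV.2** *For all $n,m\in\mathbb N$,*
$$\|z_n\|_Q\le d_0,\qquad c\,\phi_0\le d_0^2,\qquad c\sum_{k}\theta_k\phi_k\le d_0^2,\tag{9}$$
$$\rho_{n+1}\le\rho_n-c\,\theta_n|r_n|^2,\tag{10}$$
*and, with $\Lambda=20\sigma^2/c^2$,*
$$\|z_{n+1}-z_m\|_Q^2\le\|z_n-z_m\|_Q^2-\frac c2\theta_n(\phi_n-\Lambda\phi_m).\tag{11}$$

*Proof.* Apply (8) to $(z_n,r_n)$. Since $\langle p_n,u_n\rangle\ge G(p_n)$,
$$2\langle z_n,Qr_n\rangle-\theta\rho_n\ge2\langle p_n,u_n\rangle+c\psi_n\ge c\phi_n .\tag{12}$$
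Hence $\|z_n-\theta r_n\|_Q^2\le\|z_n\|_Q^2-c\theta\phi_n$. The choices $\theta=\theta_n$ and $\theta=1$ give (9).

Next apply (8) to $z=-\theta_nr_n$ and $r=r_{n+1}-r_n$, with $\theta=\theta_n$. Its left side is $\theta_n(\rho_n-\rho_{n+1})$. Moreover,
$$\langle z-r,r-Az\rangle=\langle p_{n+1}-p_n,u_{n+1}-u_n\rangle\ge0 .$$
This proves (10) if $\theta_n>0$, and the case $\theta_n=0$ is trivial.

For (11), note that
$$\langle z_m,Qr_n\rangle-\langle p_m,u_n\rangle=\langle z_m,Az_n\rangle-\langle r_m,Az_n\rangle+\langle r_m,r_n\rangle+\langle Qz_m-z_m,r_n\rangle .$$
By (7) and Cauchy–Schwarz, the right side is at most
$$\sigma|z_m||z_n|+\sqrt2\|r_m\||z_n|+\|r_m\|\|r_n\|+|z_m|\|r_n\|\le\sigma\sqrt{5\psi_m\psi_n}\le\frac c4\psi_n+\frac{5\sigma^2}c\psi_m .$$
Expand $\|z_n-z_m-\theta_nr_n\|_Q^2$ and use the first inequality of (12). This gives
$$\|z_{n+1}-z_m\|_Q^2-\|z_n-z_m\|_Q^2\le-\theta_n\Big(2\langle p_n-p_m,u_n\rangle+\frac c2\psi_n-\frac{10\sigma^2}c\psi_m\Big).$$
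Since $\langle p_n-p_m,u_n\rangle\ge G(p_n)-G(p_m)$ and $G\ge0$, (11) follows. ∎

### C. A weighted energy

Consider
$$\begin{aligned}\Psi(z,p)&=G(p)+\tfrac12|z|^2+\langle Az,p-z\rangle+\tfrac12\|p-z\|^2\\&=G(p)+\tfrac12|p|^2+\tfrac12\big(\|p-z\|^2-|p-z|^2\big)+\gamma\langle Bz,p\rangle .\end{aligned}$$
The point $p_n$ minimizes $\Psi(z_n,\cdot)$. Set
$$W_n=\Psi(z_n,p_n),\qquad U_n=W_n+\frac{\rho_n}c,\qquad V_n=t_nU_n+\frac c4t_n^2\rho_n .$$
The first expression of $\Psi$, together with (7) and $c\le1/2$, shows that $0\le U_n\le2\phi_n/c$. By (9),
$$V_n\ge\frac c4t_n^2\rho_n\ge\frac c8t_n^2\|r_n\|^2,\qquad V_0\le\Big(\frac4c+c\Big)\phi_0\le\frac{3d_0^2}{c^3}.\tag{13}$$
The second expression of $\Psi$ and the identity $p_n-z_{n+1}=(\theta_n-1)r_n$ give
$$W_{n+1}\le\Psi(z_{n+1},p_n)=W_n-\theta_n\Big(1-\frac{\theta_n}2\Big)\big(\|r_n\|^2-|r_n|^2\big)+\theta_n\gamma\langle Bz_n,r_n\rangle .\tag{14}$$
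Add (10) divided by $c$, and use $c\le1-\theta_n/2\le1$:
$$U_{n+1}\le U_n-c\,\theta_n\|r_n\|^2+\theta_n\gamma\langle Bz_n,r_n\rangle .\tag{15}$$
The last term has no sign. The next lemma absorbs it using the dissipation in (10).

**Lemma IV.3** *Let $k\in\mathbb N$ and $0\le\varepsilon\le1/t_{k+1}$. Then*
$$V_{k+1}\le\Big(1-\frac{\theta_k}{t_k}\Big)V_k+\frac{2(1+\tau(\varepsilon/\gamma))^2}{c^2}\,\theta_k\big(\phi_k+\varepsilon\|z_k\|^2\big).\tag{16}$$

*Proof.* Write $t=t_{k+1}$ and $X=c^{-2}\tau(\varepsilon/\gamma)^2(|z_k|^2+\varepsilon\|z_k\|^2)$. By (3) and Young's inequality,
$$t\gamma\langle Bz_k,r_k\rangle\le X+\frac{c^2t^2}4\big(|r_k|^2+\varepsilon\|r_k\|^2\big)\le X+\frac{c^2t^2}4|r_k|^2+\frac{ct}4\|r_k\|^2 .$$
We have
$$V_{k+1}-V_k=\theta_kU_k+t(U_{k+1}-U_k)+\frac c4(t^2-t_k^2)\rho_k+\frac c4t^2(\rho_{k+1}-\rho_k).$$
Insert (15), (10) and $(t^2-t_k^2)\rho_k\le2\theta_kt\|r_k\|^2$. The terms in $|r_k|^2$ cancel, which leaves
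$$V_{k+1}-V_k\le\theta_k\Big(U_k-\frac{ct}4\|r_k\|^2+X\Big)\le\theta_k\Big(-\frac{V_k}{t_k}+2U_k+X\Big).$$
We conclude with $2U_k\le2\phi_k/c^2$. ∎

### D. Proof of Theorem III.3(i)

Fix $n$ and take $\varepsilon=1/t_n$. By (9) and $\|z_k\|^2\le2d_0^2$,
$$\sum_{k<n}\theta_k(\phi_k+\varepsilon\|z_k\|^2)\le\frac{d_0^2}c+2d_0^2\le\frac{2d_0^2}c .$$
Summing (16) gives $V_m\le7(1+\tau_n)^2d_0^2/c^3$ for every $m\le n$.

Let $m$ be the first index with $t_m\ge t_n/2$, so that $t_m\le t_n/2+2$. By (13),
$$\rho_m\le\frac{112(1+\tau_n)^2d_0^2}{c^4t_n^2}.$$
Since $|r_k|^2\ge\gamma\lambda_{\min}\rho_k$, and since $c\gamma\lambda_{\min}\le1$ by (7), inequality (10) gives
$$\rho_n\le\rho_m\,e^{-c\gamma\lambda_{\min}(t_n-t_m)}\le e^2\rho_m\,e^{-c\gamma\lambda_{\min}t_n/2}.$$
Finally, $\|r_n\|^2\le2\rho_n$ and $e\sqrt{224}<41$. ∎

### E. Proof of Theorem III.3(ii) and (iii)

We may assume that $t_n\to+\infty$. Indeed, to bound a partial sum in (5), all later relaxation parameters can be replaced by $1$.

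*Step 1: reduction to dyadic blocks.* Take $\varepsilon=0$ in (16). Since $1-\theta_k/t_k\le t_k/t_{k+1}$ and $V_k\ge0$, induction gives
$$t_nV_n\le2V_0+\frac{2\sigma^2}{c^2}\sum_{k<n}t_{k+1}\theta_k\phi_k .\tag{17}$$
For $i\in\mathbb N$, let
$$\beta_i=c\sum_{k:\ 2^{i+1}\le t_k<2^{i+2}}\theta_k\phi_k .$$
From (13), (17) and $t_{k+1}\le2t_k$, we obtain
$$\|r_n\|\le\frac{8\sigma}{c^2}\,t_n^{-3/2}\Big(d_0+\sum_{i:\ 2^{i+1}\le t_n}\sqrt{2^{i+1}\beta_i}\Big).$$
For $s\ge2$,
$$\sum_{n:\,t_n\ge s}\theta_nt_n^{-3/2}\le2^{3/2}\int_s^{\infty}t^{-3/2}\,dt\le\frac6{\sqrt s}.$$
Exchanging the sums therefore yields
$$\sum_n\|x_{n+1}-x_n\|=\sum_n\theta_n\|r_n\|\le\frac{48\sigma}{c^2}\Big(d_0+\sum_i\sqrt{\beta_i}\Big).\tag{18}$$

Let $\ell=\lceil\log_2(16\sqrt\Lambda)\rceil$ and $R=2^\ell$, and define
$$I_j=\{n\mid 2R^j\le t_n<2R^{j+1}\},\qquad m_j=c\sum_{n\in I_j}\theta_n\phi_n .$$
Each $m_j$ is a sum of $\ell$ consecutive $\beta_i$. By Cauchy–Schwarz and (9),
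$$\sum_i\sqrt{\beta_i}\le\sqrt\ell\sum_j\sqrt{m_j},\qquad\sum_jm_j\le d_0^2 .\tag{19}$$
It remains to bound $\sum_j\sqrt{m_j}$.

*Step 2: selection of blocks.* Call $j$ *dominant* if $m_k\le4^{k-j}m_j$ for all $k\ge j$. For each $i$, the nonnegative sequence $(4^{-k}m_k)_{k\ge i}$ tends to zero, so it attains its maximum at some $j\ge i$. This index $j$ is dominant, and $\sqrt{m_i}\le2^{i-j}\sqrt{m_j}$. Summing over $i$ gives
$$\sum_i\sqrt{m_i}\le2\sum_{j\text{ dominant}}\sqrt{m_j}.\tag{20}$$

*Step 3: two self-contracted subsequences.* Since $\theta_n\le2$ and $R\ge4$,
$$\sum_{n\in I_j}\theta_n\ge2R^{j+1}-2R^j-2\ge R^{j+1}.$$
For each $j$, we can thus choose $n_j\in I_{j+1}$ with $c\phi_{n_j}\le m_{j+1}/R^{j+2}$. Set $w_j=z_{n_j}$.

Let $\mathcal D$ be either the set of even dominant indices or the set of odd dominant indices, and let $i<j<k$ belong to $\mathcal D$. Sum (11), with $m=n_k$, over $n_i\le n<n_j$. This range contains $I_j$, and the sum of $\theta_n$ over it is at most $2R^{j+2}$. Hence
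$$\|w_j-w_k\|_Q^2\le\|w_i-w_k\|_Q^2-\frac{m_j}2+\Lambda R^{j-k}m_{k+1}.$$
Because $j$ is dominant and $k-j\ge2$,
$$\Lambda R^{j-k}m_{k+1}\le4\Lambda(4/R)^{k-j}m_j\le\frac{64\Lambda}{R^2}m_j\le\frac{m_j}4 .$$
We have proved that
$$\|w_j-w_k\|_Q^2+\frac{m_j}4\le\|w_i-w_k\|_Q^2 .\tag{21}$$
In particular, $(w_j)_{j\in\mathcal D}$ is self-contracted for $\|\cdot\|_Q$. By (1) and (9), its length in that norm is at most $2C_Nd_0$.

*Step 4: conclusion.* If $i<j<k$ are consecutive elements of $\mathcal D$, (21) also gives
$$\sqrt{m_j}\le2\big(\|w_i-w_j\|_Q+\|w_j-w_k\|_Q\big).$$
The first and last elements of $\mathcal D$, if any, satisfy $\sqrt{m_j}\le d_0$. Therefore
$$\sum_{j\in\mathcal D}\sqrt{m_j}\le(8C_N+2)d_0\le10C_Nd_0 .$$
With (18)–(20), this yields
$$\sum_n\|x_{n+1}-x_n\|\le\frac{48\sigma}{c^2}\big(1+40C_N\sqrt\ell\big)d_0 .$$
Since $\sigma/c\ge2$, we have $\ell\le\log_2(144\sigma/c)\le9\log_2(\sigma/c)$. This proves (ii).

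For (iii), divide (17) by $t_n$. Since $\sum_k\theta_k\phi_k<+\infty$, dominated convergence gives $V_n\to0$, so $t_n\|r_n\|\to0$ by (13). The sequence $(x_n)$ converges by (ii), and its limit is a fixed point because $T_\gamma$ is continuous. ∎

### E′. A normalization for the examples

In each example below, we choose a function $G\in\Gamma_0(\mathbb R^N)$ and set $g=G/\gamma+\langle Ky,\cdot\rangle$. Then $T_\gamma z=\operatorname{prox}_G(z-Az)$.

### F. Proof of Theorem III.6

Fix $\varepsilon\in\,]0,1/2]$, and set
$$\widehat\tau=\tau(\varepsilon/\gamma),\qquad\mu=5\gamma\lambda_2+\tfrac35\varepsilon\le0.425 .$$
We first construct a plane on which $A$ dissipates little and retains its rotation.

Let $e_1,e_2$ be orthonormal eigenvectors of $S$ for $\lambda_{\min}$ and $\lambda_2$. Choose $u,v$ attaining equality in (3), normalized so that
$$|u|^2+\varepsilon\|u\|^2=|v|^2+\varepsilon\|v\|^2=\varepsilon,\qquad\gamma\langle Bu,v\rangle=\varepsilon\widehat\tau .$$
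For signs $s_1,s_2$, set $f_1=e_1+s_1u/4$ and $f_2=e_2+s_2v/4$. The average of $s_1s_2\gamma\langle Bf_1,f_2\rangle$ over the four choices of signs is $\varepsilon\widehat\tau/16$. Fix a choice giving at least this value, and let $\Pi=\operatorname{span}\{f_1,f_2\}$.

For $\xi\in\mathbb R^2$ and $z=\xi_1f_1+\xi_2f_2$,
$$\|z\|\ge(1-\sqrt2/4)\|\xi\|,\qquad|z|\le\big(\sqrt{\gamma\lambda_2}+\sqrt{\varepsilon/8}\big)\|\xi\| .$$
Thus $\Pi$ is a plane, and on it $|z|^2\le2.4\,(2\gamma\lambda_2+\varepsilon/4)\|z\|^2\le\mu\|z\|^2$.

The compression of $A$ to $\Pi$ can therefore be written as $S_\Pi+\omega J$, where $0\preceq S_\Pi\preceq\mu\mathrm{Id}$, $\omega\ge0$, and $J$ is a quarter turn of $\Pi$. Since $\|f_1\|,\|f_2\|\le5/4$, we have $\omega\ge\varepsilon\widehat\tau/25$.

Let $G(z)=\frac12(\mu\|z\|^2-|z|^2)$ on $\Pi$, and $G=+\infty$ elsewhere. This function is convex. Set $D=(1+\mu)\mathrm{Id}-S_\Pi$, so that $\mathrm{Id}\preceq D\preceq(1+\mu)\mathrm{Id}$ on $\Pi$. For $z\in\Pi$,
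$$D(z-T_\gamma z)=(\mu\mathrm{Id}+\omega J)z .$$
Hence $\mathcal F=\{0\}$. Start from $x_0\in\Pi\setminus\{0\}$. Then
$$\langle x_{k+1},Dx_k\rangle=\|x_k\|_D^2-\theta_k\mu\|x_k\|^2\ge(1-\theta_k\mu)\|x_k\|_D^2 .$$
By Cauchy–Schwarz, $\|x_k\|_D\ge\pi_kd_0$, where $\pi_k=\prod_{j<k}(1-\theta_j\mu)$. It follows that
$$\|x_k-T_\gamma x_k\|\ge\frac{\sqrt{\mu^2+\omega^2}}{(1+\mu)^{3/2}}\,\pi_kd_0\ge\frac{\varepsilon(1+\widehat\tau)}{100}\,\pi_kd_0 .\tag{22}$$

For the first claim, take $\varepsilon=1/t_n$. Since $1-s\ge e^{-3s}$ on $[0,0.85]$,
$$\pi_n\ge e^{-3\mu t_n}\ge\tfrac17e^{-15\gamma\lambda_2t_n},$$
and (22) gives the bound on $\mathcal R_n$.

For the second claim, take $\varepsilon\in\,]\gamma\lambda_2,1/2]$, so that $\mu\le6\varepsilon$. If $\sum_k\theta_k=+\infty$, telescoping gives $\sum_k\theta_k\pi_k=1/\mu$. By (22), $\mathcal L\ge(1+\tau(\varepsilon/\gamma))/600$. Let $\varepsilon\downarrow\gamma\lambda_2$ and use the continuity of $\tau$. ∎

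### G. Proof of Proposition III.7

Take $\overline\theta=1<\delta$, so that $Q=\mathrm{Id}$. Necessity follows from (10) and (5).

Conversely, let $(\alpha_n)$ be nonnegative, nonincreasing and summable, and set $\xi_n=\sum_{k\ge n}\alpha_k$. The points $(0,0)$ and $(\xi_{n+1},\alpha_n)$, $n\in\mathbb N$, form a monotone subset of $\mathbb R^2$. Every such set lies in the graph of $\partial h$ for some $h\in\Gamma_0(\mathbb R)$, because maximally monotone operators on $\mathbb R$ are subdifferentials [10].

Take a unit vector $v\in\operatorname{Ker}L$. Set $G(tv)=h(t)$, and $G=+\infty$ outside $\mathbb Rv$. Then $0\in\mathcal F$, and $x_0=\xi_0v$ generates $x_n=\xi_nv$. ∎

### H. Proof of Proposition III.8

The hypothesis forces $a\le1$, so $W_n\ge0$ by (7). For $n\ge1$, set
$$F_n=\Psi(z_n,z_n)=G(z_n)+\tfrac12|z_n|^2,\qquad s_n=r_{n-1}-Ar_{n-1}=u_{n-1}+Az_n .$$
Then $s_n$ belongs to $\partial G(z_n)+Az_n=\gamma(Lx_n-Ky+\partial g(x_n))$. For any $s$ in this set, monotonicity of $\partial G$ at $z_n$ and $p_n$ gives $\langle s-r_n,r_n\rangle\ge0$. Thus $\|r_n\|\le\|s\|$, which is the first claimed inequality.

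The inequality $G(p_n)\le\langle p_n,u_n\rangle$, the identity in (14), and (7) give, respectively,
$$\begin{aligned}\|z_{n+1}\|^2&\le\|z_n\|^2-2W_n-|z_n|^2,\\2F_{n+1}&\le2W_n-\|r_n\|^2+|r_n|^2+2\tau(0)|z_n||r_n|,\\\|s_{n+1}\|^2&\le\|r_n\|^2-(2-a)|r_n|^2 .\end{aligned}$$
Let $E_0=\chi d_0^2$ and, for $n\ge1$, let $E_n=\chi\|z_n\|^2+2nF_n+n^2\|s_n\|^2$. The three inequalities yield
$$\begin{aligned}E_{n+1}\le{}&\chi\|z_n\|^2+2nW_n+n(n+1)\|r_n\|^2\\&-\big[\chi|z_n|^2-2\tau(0)(n+1)|z_n||r_n|+(1-a)(n+1)^2|r_n|^2\big].\end{aligned}$$
The bracket is nonnegative by hypothesis. For $n\ge1$, strong convexity of $\Psi(z_n,\cdot)$ gives $2W_n\le2F_n-\|r_n\|^2$, and we know that $\|r_n\|\le\|s_n\|$. Hence $E_{n+1}\le E_n$ for all $n\ge0$, and $n^2\|s_n\|^2\le\chi d_0^2$.

For optimality, take a unit vector $x_0\in\operatorname{Ker}L$ and $G=\alpha\|\cdot\|$ with $0<\alpha<1/n$. Then $\mathcal F=\{0\}$ and $x_n=(1-n\alpha)x_0$. The middle term of the statement equals $\alpha$, which can be arbitrarily close to $1/n$. ∎

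## V. Application to tomographic reconstruction

### A. General unmatched pairs

Suppose that only the backprojection error $\Delta=|||K-H^\top|||$ is known. Under Assumption III.1, Proposition III.2(iii) gives $\tau_n\le1$ whenever
$$\kappa+\frac1{\gamma t_n}\ge\Delta^2 .$$
The residual is then at most $82\,d_0/(c^2t_n)$. If $\overline\theta<\delta$, this constant is independent of the image size and of the conditioning of $H$.

If $\kappa\ge\Delta^2$, $\theta_n\equiv1$ and $\gamma\le\eta/2$, Proposition III.8 gives the sharper estimate $\|x_{n+1}-x_n\|\le\sqrt2\,d_0/n$. A tolerance $\epsilon$ on consecutive iterates is then met after $O(d_0/\epsilon)$ iterations. The conditioning-free guarantee provided by averagedness is $O(d_0^2/\epsilon^2)$.

### B. Mismatch in the data domain

Suppose that $K=H^\top Y$, where $Y$ is a possibly nonsymmetric filter with $|||Y-\mathrm{Id}|||\le\alpha<1$, and let $\kappa=0$. Then
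$$\langle u,Lu\rangle\ge(1-\alpha)\|Hu\|^2,\qquad\langle Bu,v\rangle\le\alpha\|Hu\|\|Hv\| .$$
So $L$ is cocoercive and $\tau(0)\le\alpha/(1-\alpha)$. For an undersampled acquisition with $M\le N-2$, $L$ is not strongly monotone and $\lambda_2=0$. By (6), the worst-case residual has exact order $1/t_n$ at every iteration.

## VI. Conclusion

Under the cocoercivity assumptions of [4], mismatched PGA has finite length for every convex penalty, and its residual is $o(1/t_n)$ as soon as $\sum_n\theta_n=+\infty$. For each operator with $\gamma\lambda_2\le\min\{1/40,1/t_n\}$, the worst-case residual at iteration $n$ has order $(1+\tau_n)/t_n$. We have not determined the exact worst case beyond that horizon, nor whether the logarithmic factor in (5) is needed.

## References

[1] G. L. Zeng and G. T. Gullberg, "Unmatched projector/backprojector pairs in an iterative reconstruction algorithm," *IEEE Trans. Med. Imaging*, vol. 19, 2000.

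[2] T. Elfving and P. C. Hansen, "Unmatched projector/backprojector pairs: Perturbation and convergence analysis," *SIAM J. Sci. Comput.*, vol. 40, 2018.

[3] Y. Dong, P. C. Hansen, M. E. Hochstenbach, and N. A. Brogaard Riis, "Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector," *SIAM J. Sci. Comput.*, vol. 41, 2019.

[4] M. Savanier, E. Chouzenoux, J.-C. Pesquet, C. Riddell, and Y. Trousset, "Proximal gradient algorithm in the presence of adjoint mismatch," in *Proc. EUSIPCO 2020*, hal-02943659.

[5] E. Chouzenoux, J.-C. Pesquet, C. Riddell, M. Savanier, and Y. Trousset, "Convergence of proximal gradient algorithm in the presence of adjoint mismatch," *Inverse Problems*, vol. 37, 2021.

[6] E. Chouzenoux, A. Contreras, J.-C. Pesquet, and M. Savanier, "Convergence results for primal-dual algorithms in the presence of adjoint mismatch," *SIAM J. Imaging Sci.*, vol. 16, 2023.

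[7] D. A. Lorenz and F. Schneppe, "Chambolle–Pock's primal-dual method with mismatched adjoint," *Appl. Math. Optim.*, vol. 87, 2023.

[8] E. Chouzenoux, J.-C. Pesquet, and F. Roldán, "Solution of mismatched monotone+Lipschitz inclusion problems," arXiv:2310.06402.

[9] J.-C. Pesquet and F. Roldán, "Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems," arXiv:2608.22687.

[10] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[11] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," arXiv:1406.4834.

[12] G. Gu and J. Yang, "Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems," *SIAM J. Optim.*, vol. 30, 2020.

[13] R. I. Boţ, D.-K. Nguyen, and C. Zong, "Fast forward-backward splitting for monotone inclusions with a convergence rate of the tangent residual of o(1/k)," arXiv:2312.12175.

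[14] A. Böhm and A. Daniilidis, "Ubiquitous algorithms in convex optimization generate self-contracted sequences," arXiv:2003.04201.

[15] D. Seifert, "Rates of decay in the classical Katznelson–Tzafriri theorem," *J. Anal. Math.*, vol. 130, 2016.

[16] H. Brézis, "Problèmes unilatéraux," *J. Math. Pures Appl.*, vol. 51, 1972.

[17] P. Patrinos and A. Bemporad, "Proximal Newton methods for convex composite optimization," in *Proc. IEEE Conference on Decision and Control*, 2013.

[18] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, vol. 25, pp. 1211–1239, 2015.

[19] J.-B. Baillon and G. Haddad, "Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones," *Israel J. Math.*, vol. 26, 1977.

[20] M. Teboulle and Y. Vaisbourd, "An elementary approach to tight worst case complexity analysis of gradient based methods," *Math. Program.*, vol. 201, 2023.
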